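\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{construction}[thm]{Construction}
\newtheorem{exmp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Memoryless output nullification of regular time-varying systems:\\ an exact criterion and shorter times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

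\begin{abstract}
We determine which regular linear time-varying discrete-time systems can be driven to the origin in bounded time by memoryless linear output feedback. Regular means that at each time some gain makes the closed-loop matrix invertible; the numbers of inputs and outputs are arbitrary. The criterion is a rank test on a graph of Markov parameters. It replaces a sufficient condition of Weiss for completely controllable and observable systems with one input and one output. Under Weiss's hypotheses, in dimension $n$, we lower the bound on the nullification time from $2(n^4+n^3+n^2)$ to $n^3-3n+3$, and we show that the worst-case time for one given state is exactly $n^2-n+1$. If such a system also has relative degree one, or is time-invariant, then $O(n^2)$ steps nullify all states, and this order is optimal. Finally, every controllable and observable analytic continuous-time system with one input and one output is nullifiable under zero-hold sampling at all but countably many periods.
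\end{abstract}

\section{Introduction and main results}

A controller without memory cannot reconstruct the state of a plant. If its gain varies with time, it may still bring every state to rest in finitely many steps. \citet{W} gave a sufficient condition for this in time-varying systems. Here we find a condition that is both necessary and sufficient, and we reduce the number of steps.

There are four theorems. The first is the criterion, the next two estimate the time, and the last concerns sampling.

\medskip

We work with real systems
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+B_ku_k,\qquad y_k=C_kx_k,\qquad k\in\Z,\quad x_k\in\R^n,
\end{equation}
under feedback $u_k=F_ky_k$. The system is \emph{scalar} if it has one input and one output, and we then write $b_k,c_k$ for $B_k,C_k$. An interval $[s,t)$ is the set of integers $s,\dots,t-1$, and its length is $t-s$.

\begin{dfn}
An interval $[s,t)$ is \emph{deadbeat} if some gains $F_s,\dots,F_{t-1}$ give $x_t=0$ for every $x_s$. The system is \emph{uniformly nullifiable in $N$ steps} if a single sequence $(F_k)_{k\in\Z}$ gives $x_{k+N}=0$ for all $k$ and all $x_k$. It is \emph{uniformly nullifiable} if this holds for some $N$.
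\end{dfn}

If all intervals of length $T$ are deadbeat, then the system is uniformly nullifiable in $2T-1$ steps: use deadbeat gains on each block $[jT,(j+1)T)$.

A scalar system is \emph{completely controllable} if, from any time, any state can be moved to any other in $n$ steps. It is \emph{completely observable} if, for every $k$, the inputs and $y_k,\dots,y_{k+n-1}$ determine $x_k$. Write $\adj$ for the adjugate, and consider the hypothesis
\begin{itemize}
\item[(W)] the system is scalar, completely controllable and completely observable, and $c_k\adj(A_k)b_k\ne0$ for all $k$.
\end{itemize}
The main theorem of \citet[Theorems 1.4 and 4.15]{W} states that (W) implies uniform nullifiability in $2(n^4+n^3+n^2)$ steps. Weiss notes that the condition is not necessary. We know of no later improvement of the condition or of the bound for time-varying systems. Our criterion applies to the following larger class.

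\begin{dfn}
The system \eqref{eq:sys} is \emph{regular} if for each $k$ there is a gain $F_k^0$ such that $A_k+B_kF_k^0C_k$ is invertible.
\end{dfn}

Sampled-data systems are regular. So are all completely controllable and completely observable scalar systems (Claim~\ref{cl:scalar}). Replacing $A_k$ by $A_k+B_kF_k^0C_k$ does not change the available closed-loop matrices, so for a regular system we fix such a replacement and take every $A_k$ invertible. Define $\Phi_k$ by $\Phi_0=I$ and $\Phi_{k+1}=A_k\Phi_k$, and put
\begin{equation}\label{eq:PQ}
P_k=\Phi_{k+1}^{-1}B_k,\qquad Q_k=C_k\Phi_k,\qquad H_{ij}=Q_iP_j .
\end{equation}
For $i>j$ the matrices $H_{ij}$ are the Markov parameters. We use them for $i\le j$ as well. A time $k$ is \emph{critical} if $H_{kk}=C_kA_k^{-1}B_k\neq0$.

\begin{dfn}
The \emph{graph} of an interval $\I$ has vertex set $\I$ and an arc $j\to i$ whenever $H_{ij}\ne0$. Set
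\[
\rho(\I)=\sum_S\rank\,(H_{ij})_{i,j\in S},
\]
where $S$ runs over the strongly connected components that contain a critical time.
\end{dfn}

\begin{thm}\label{th:criterion}
A regular system is uniformly nullifiable if and only if there is $L$ such that $\rho(\I)=n$ for every interval $\I$ of length $L$. In that case every interval of length $Ln(n+1)(2n+1)/6$ is deadbeat.
\end{thm}

No controllability or observability is assumed. In the setting of Weiss the ranks can be dropped, and only the zero pattern of $(H_{ij})$ matters. The \emph{folded graph} of $\I$ is obtained from its graph by identifying times that are congruent modulo $n$.

\begin{cor}\label{co:folded}
A completely controllable and completely observable scalar system is uniformly nullifiable if and only if there is $L\ge n$ with the following property. For each interval $\I$ of length $L$, every strongly connected component of the folded graph contains the residue of a time $k\in\I$ with $c_k\adj(A_k)b_k\neq0$.
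\end{cor}

Under (W) the property holds trivially, with $L=n$. For another case, suppose that the system in the corollary has \emph{relative degree one}, meaning that $c_{k+1}b_k\ne0$ for all $k$. Its folded graphs are strongly connected for $L>n$. So it is uniformly nullifiable exactly when, for some $L$, every interval of length $L$ contains a critical time. This fails without the assumption on the relative degree: take $n=3$ and $A_k=I$, and let $(b_k,c_k)$ cycle through $(e_1,e_1^T)$, $(e_2,e_3^T)$, $(e_3,e_2^T)$.

\medskip

We turn to the number of steps.

\begin{thm}\label{th:time}
Assume \textup{(W)}.
\begin{enumerate}
\item[\textup{(a)}] Any given state, at any time, can be steered to the origin in $n^2-n+1$ steps, by gains that depend on that state. For every $n$ this number is the least possible.
\item[\textup{(b)}] Every interval of length $1+(n-1)^2(n+2)/2$ is deadbeat. Hence the system is uniformly nullifiable in $n^3-3n+3$ steps.
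\item[\textup{(c)}] If the relative degree is one, every interval of length $1+(n-1)(5n-4)/2$ is deadbeat. Some systems of this kind have no deadbeat interval shorter than $n(n+1)/2$.
\end{enumerate}
\end{thm}

\begin{thm}\label{th:lti}
For a time-invariant system satisfying \textup{(W)}, intervals of length $2n^2-3n+2$ are deadbeat. For every $n$, some such system has no deadbeat interval shorter than $n^2-n+1$.
\end{thm}

For general time-varying systems satisfying (W), we do not close the gap between the quadratic lower bound and the cubic bound in Theorem~\ref{th:time}(b).

The time-invariant problem has a longer history. \citet{AW} showed that $c\adj(A)b\ne0$ characterises nullifiability of controllable and observable scalar systems, and they estimated the time. Earlier, \citet{MAW} gave bounds on the deadbeat period for several types of systems. We have not been able to consult the full texts of these two papers, and we make no comparison with their estimates. Pole assignment by periodic gains was studied by \citet{AeW}.

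Our proofs take two ideas from \citet[Construction 4.3 and Proposition 4.12]{W}, whose argument extends that of Artstein and Weiss. One is to regard the input as a free variable whenever the output can be nonzero. The other is to nullify one vector after another. We follow subspaces forwards and backwards in time instead of using a canonical form.

\medskip

The last result is about a scalar continuous-time system
\begin{equation}\label{eq:ct}
\dot x=A(t)x+b(t)u,\qquad y=c(t)x,
\end{equation}
whose coefficients are real analytic on $\R$. Reading the output at the times $k\delta$, and keeping the input constant between them, gives a \emph{sampled system} of the form \eqref{eq:sys}.

\begin{thm}\label{th:sample}
Suppose that \eqref{eq:ct} is controllable and observable. There is $N$, depending on the system, such that for all but countably many $\delta>0$ the sampled system is uniformly nullifiable in $N$ steps.
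\end{thm}

\citet[Theorem 1.9]{W} obtained nullifiability for a generic $c(\cdot)$, and his Example 3.6 shows that (W) can fail for every $\delta$. Theorem~\ref{th:sample} removes the genericity assumption.

Section~\ref{s:rank} interprets the rank test geometrically. Section~\ref{s:null} proves Theorem~\ref{th:criterion} and Corollary~\ref{co:folded}. Sections~\ref{s:time}, \ref{s:lti} and~\ref{s:sample} prove Theorems~\ref{th:time}, \ref{th:lti} and~\ref{th:sample}.

\section{Invariant subspaces and the rank test}\label{s:rank}

This section identifies the obstruction that $\rho$ detects. Except in Section~\ref{s:lti} and Example~\ref{ex:slow}, we use the coordinates $\Phi_k^{-1}x_k$. In them the closed-loop matrices are
\[
M_k(F)=I+P_kFQ_k .
\]
If $Q_kx=0$, then $M_k(F)x=x$. Otherwise $M_k(F)x$ runs through all of $x+\im P_k$ as $F$ varies. Hence a subspace $X$ is preserved by every $M_k(F)$ if and only if
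\begin{equation}\label{eq:inv}
Q_kX=0\qquad\text{or}\qquad \im P_k\subseteq X .
\end{equation}
If $k$ is not critical, then $(P_kFQ_k)^2=0$, so every $M_k(F)$ is invertible.

\begin{dfn}
A subspace is \emph{invariant on $\I$} if \eqref{eq:inv} holds for all $k\in\I$. A \emph{rigid factor on $\I$} is a quotient $X/Y$ of invariant subspaces $Y\subsetneq X$ on which $M_k(F)$ acts invertibly for all $k\in\I$ and all $F$.
\end{dfn}

A deadbeat interval has no rigid factor, since a product of invertible maps of a nonzero space is not zero. The next proof reads invariant subspaces from a graph, as is customary for groups generated by reflections or transvections.

\begin{prop}\label{pr:rank}
We have $\rho(\I)\le n$, with equality if and only if there is no rigid factor on $\I$.
\end{prop}

\begin{proof}
Number the strongly connected components $S_1,\dots,S_\ell$ so that no arc leads from $S_a$ to $S_b$ with $b>a$. Put $Z_0=0$ and
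\[
Z_a=Z_{a-1}+\sum_{j\in S_a}\im P_j,\qquad
Y_a=\{x\in Z_a: Q_ix=0\text{ for all }i\in S_a\}.
\]
The numbering gives $Q_iZ_a=0$ for $i\in S_b$ and $b>a$. Therefore
\[
0=Z_0\subseteq Y_1\subseteq Z_1\subseteq\dots\subseteq Y_\ell\subseteq Z_\ell\subseteq\R^n,
\]
and all these subspaces satisfy \eqref{eq:inv}. Each $M_k(F)$ acts as the identity on $\R^n/Z_\ell$ and on every $Y_a/Z_{a-1}$. It also acts as the identity on $Z_a/Y_a$ unless $k\in S_a$. The map $(Q_i)_{i\in S_a}$ vanishes on $Z_{a-1}$, so
\[
\dim Z_a/Y_a=\rank\,(H_{ij})_{i,j\in S_a}.
\]
Thus $\rho(\I)$ is the total dimension of the factors $Z_a/Y_a$ for which $S_a$ contains a critical time. Every other nonzero factor of the chain is rigid. This proves that $\rho(\I)\le n$, and it gives a rigid factor when $\rho(\I)<n$.

Suppose that $\rho(\I)=n$. Each nonzero factor of the chain is then some $Z_a/Y_a$ with a critical time $k\in S_a$. We check that it is irreducible. Let $X$ be invariant with $Y_a\subsetneq X\subseteq Z_a$. Then $Q_jX\neq0$ for some $j\in S_a$, so $\im P_j\subseteq X$. An arc $j\to i$ gives $Q_iX\ne0$ in turn. By strong connectivity, $X=Z_a$.

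Next choose $w$ with $Q_kP_kw\ne0$, and $F$ with $FQ_kP_kw=-w$. The vector $P_kw$ lies in $Z_a\setminus Y_a$ and is annihilated by $M_k(F)$. So $Z_a/Y_a$ is not rigid.

Apply the Jordan--H\"older theorem to $\R^n$ as a module over the algebra generated by the $M_k(F)$, $k\in\I$. Any nonzero quotient of invariant subspaces has a subquotient isomorphic to one of these factors. A subquotient of a rigid factor is rigid or zero. Hence no rigid factor exists.
\end{proof}

For scalar systems we write $p_k,q_k$ in place of $P_k,Q_k$.

\begin{clm}\label{cl:scalar}
Let a scalar system be completely controllable and completely observable. Then $c_k\adj(A_k)b_k\ne0$ whenever $A_k$ is singular, and the system is regular. Any $n$ consecutive $p_k$ are linearly independent, as are any $n$ consecutive $q_k$. A time $k$ is critical if and only if $c_k\adj(A_k)b_k\ne0$.
\end{clm}

\begin{proof}
Controllability gives $\rank[A_k,b_k]=n$, and observability gives $\ker A_k\cap\ker c_k=0$. A singular $A_k$ therefore has rank $n-1$. Then $\adj(A_k)=\xi\eta$ for nonzero right and left null vectors $\xi,\eta$, and $c_k\xi\ne0\neq\eta b_k$. Regularity follows from
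\begin{equation}\label{eq:det}
\det(A_k+Fb_kc_k)=\det A_k+Fc_k\adj(A_k)b_k .
\end{equation}
A preliminary output feedback preserves complete controllability, complete observability and the slope in \eqref{eq:det}. After it, the slope equals $q_kp_k\det A_k$. In the new coordinates the system is $x_{k+1}=x_k+p_ku_k$, $y_k=q_kx_k$, which gives the two independence statements.
\end{proof}

For a subspace $X$ invariant on $\I$, let $J(X)=\{k\in\I:q_kX\ne0\}$.

\begin{clm}\label{cl:basis}
Let $[j,j+n)\subseteq\I$, and suppose that $p_j,\dots,p_{j+n-1}$ are independent and that $q_j,\dots,q_{j+n-1}$ are independent. If $X$ is invariant on $\I$, then the $p_k$ with $k\in J(X)\cap[j,j+n)$ form a basis of $X$.
\end{clm}

\begin{proof}
They are independent and lie in $X$. There are at least $\dim X$ of them, because at most $n-\dim X$ independent covectors vanish on $X$.
\end{proof}

\begin{prop}\label{pr:folded}
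For a system as in Claim~\ref{cl:scalar}, let $\I$ have length at least $n$. There is no rigid factor on $\I$ if and only if every strongly connected component of the folded graph contains the residue of a critical time in $\I$.
\end{prop}

\begin{proof}
Call a set of residues \emph{closed} if no arc leaves it. For a closed set $R$, let $X_R$ be spanned by the $p_k$, $k\in\I$, with residue in $R$. All $q_k$, $k\in\I$, with residue outside $R$ vanish on $X_R$. So $X_R$ is invariant, and the two independence properties give $\dim X_R=|R|$.

Suppose that a component $S$ contains no residue of a critical time. Let $R$ consist of $S$ and the residues reachable from it. Both $R$ and $R\setminus S$ are closed. Only times with residue in $S$ act nontrivially on $X_R/X_{R\setminus S}$, so this factor is rigid.

Conversely, suppose that every component contains such a residue, and let $Y\subsetneq X$ be invariant. By Claim~\ref{cl:basis}, $J(X)$ contains exactly $\dim X$ of any $n$ consecutive times in $\I$. Hence membership in $J(X)$ depends only on the residue. The corresponding set of residues is closed, by \eqref{eq:inv}. The same holds for $Y$. So $J(X)\setminus J(Y)$ corresponds to a nonempty union of components, and it contains a critical time $k$. Then $p_k\in X\setminus Y$, and $M_k(-1/(q_kp_k))$ annihilates $p_k$. Thus $X/Y$ is not rigid.
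\end{proof}

\section{Nullification of regular systems}\label{s:null}

We now show that rigid factors on arbitrarily long intervals are the only obstruction. First the state spreads forwards until it fills a subspace that stays invariant for a long time. Then a backward construction nullifies most vectors of that subspace.

\begin{dfn}
A subspace $X$ is \emph{generically nullifiable on $[s,t)$} if, for each $x\in X$ outside a finite union of proper subspaces of $X$, there are gains with $M_{t-1}(F_{t-1})\cdots M_s(F_s)x=0$.
\end{dfn}

The gains may depend on $x$. Since $M_k(0)=I$, the property passes to larger intervals. If $X$ is a line, it says that every vector of $X$ can be nullified. Both constructions rest on the following step.

\begin{clm}\label{cl:step}
Suppose that $X+\im P_k=X'+\im P_k$ and $Q_kX\ne0$. If $X'$ is generically nullifiable on $[k+1,t)$, then $X$ is generically nullifiable on $[k,t)$.
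\end{clm}

\begin{proof}
The space $E=\{(x,x')\in X\times X':x'-x\in\im P_k\}$ projects onto both $X$ and $X'$. Hence the pairs for which $Q_kx=0$, or for which $x'$ is exceptional, lie in finitely many proper subspaces $E_i$ of $E$. For any other pair, some gain sends $x$ to $x'$, and $x'$ can then be nullified.

The fibre of $E$ over $x$ is a real affine space. If the $E_i$ cover it, then one of them contains it. That $E_i$ contains the kernel of the projection $E\to X$, so its image is a proper subspace of $X$ containing $x$. There are only finitely many such images.
\end{proof}

\begin{construction}\label{con}
Given a subspace $V$ and a time $s$, put $X_s=V$. For $k\ge s$, call $k$ \emph{active} if $Q_kX_k\ne0$. Set $X_{k+1}=X_k+\im P_k$ if $k$ is active, and $X_{k+1}=X_k$ otherwise. Call $k$ a \emph{growth time} if $X_{k+1}\ne X_k$.
\end{construction}

There are at most $n-\dim V$ growth times. On an interval without growth times, $X_k$ is constant and invariant. By Claim~\ref{cl:step}, if some $X_j$ is generically nullifiable on $[j,t)$, then $V$ is generically nullifiable on $[s,t)$.

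The next lemma is the backward construction.

\begin{lem}\label{le:back}
Suppose that no interval of length $L$ has a rigid factor. If $X$ has dimension $r$ and is invariant on $[s,s+rL)$, then it is generically nullifiable on that interval.
\end{lem}

\begin{proof}
Let $t=s+rL$ and $K_t=0$. For $k=t-1,\dots,s$, define
\[
K_k=\begin{cases}
K_{k+1}+\im P_k,&\text{if $\im P_k\subseteq X$ and $Q_k(K_{k+1}+\im P_k)\ne0$,}\\
K_{k+1},&\text{otherwise.}
\end{cases}
\]
Each $K_k$ lies in $X$ and, by Claim~\ref{cl:step}, is generically nullifiable on $[k,t)$.

Assume that $K_s\ne X$. The sequence then changes at fewer than $r$ steps. So it has a constant value $K\subsetneq X$ across one of the $r$ consecutive blocks of length $L$. For each $k$ in this block, one of the following holds:
\[
Q_kX=0;\qquad \im P_k\subseteq K;\qquad Q_kK=0\ \text{ and }\ Q_kP_k=0 .
\]
In all three cases $K$ satisfies \eqref{eq:inv}. In the first two, $M_k(F)$ is the identity on $X/K$. In the third, $k$ is not critical. Hence $X/K$ is a rigid factor on the block, a contradiction.
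\end{proof}

\begin{prop}\label{pr:one}
Suppose that no interval of length $L$ has a rigid factor. Then a subspace $V$ of dimension $d\ge1$ is generically nullifiable on every interval of length $L\sum_{r=d}^n r$.
\end{prop}

\begin{proof}
Run Construction~\ref{con} from the first time $s_d$ of the interval, and put $s_{r+1}=s_r+rL$. Take the least $r\ge d$ with $\dim X_{s_{r+1}}\le r$. Then $r\le n$, and minimality gives $\dim X_{s_r}\ge r$. So $X_{s_r}$ has dimension $r$ and is invariant on $[s_r,s_{r+1})$. Apply Lemma~\ref{le:back}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
If the system is uniformly nullifiable in $N$ steps, then all intervals of length $N$ are deadbeat. They have $\rho=n$ by Proposition~\ref{pr:rank}.

Conversely, let $\rho=n$ on all intervals of length $L$. Choose the gains in stages, and let $V$ be the image of the product formed so far, initially $\R^n$. If $\dim V=d\ge1$, then Propositions~\ref{pr:rank} and~\ref{pr:one} allow us to nullify a nonzero vector of $V$ in $L\sum_{r=d}^nr$ further steps. This lowers the rank of the product. The total number of steps is at most
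\[
L\sum_{d=1}^n\sum_{r=d}^nr=L\sum_{r=1}^nr^2=Ln(n+1)(2n+1)/6.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:folded}]
The system is regular by Claim~\ref{cl:scalar}. The absence of rigid factors passes to larger intervals, so we may take $L\ge n$ in Theorem~\ref{th:criterion}. Propositions~\ref{pr:rank} and~\ref{pr:folded} show that the two tests agree.
\end{proof}

\section{Bounds on the nullification time}\label{s:time}

Assume (W). The backward construction then needs only $n$ steps. We derive the upper bounds of Theorem~\ref{th:time} from this fact, and the lower bounds from two examples.

\begin{lem}\label{le:window}
If none of $j+1,\dots,j+n-1$ is a growth time in Construction~\ref{con}, then $X_j$ is generically nullifiable on $[j,j+n)$.
\end{lem}

\begin{proof}
The subspace $X=X_{j+1}$ is invariant on $\I=[j,j+n)$. This includes the time $j$, since either $p_j\in X$, or $X=X_j$ and $q_jX=0$. Put
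\[
K_i=\spn\{p_k:k\in J(X),\ k\ge i\}.
\]
Then $K_{j+n}=0$, and $K_j=X$ by Claim~\ref{cl:basis}. For $i\in J(X)$ we have $q_iK_i\ne0$, because $q_ip_i\ne0$. Backward induction with Claim~\ref{cl:step} shows that $K_i$ is generically nullifiable on $[i,j+n)$.

This proves the lemma if $X_j=X$. Otherwise $q_jX_j\ne0$ and $X_j+\R p_j=X=K_{j+1}+\R p_j$, so Claim~\ref{cl:step} applies once more.
\end{proof}

\begin{prop}\label{pr:fast}
Let $V$ have dimension $d\ge1$. Then $V$ is generically nullifiable on $[s,s+\tau)$ in each of the following cases:
\begin{enumerate}
\item[\textup{(i)}] $\tau=n+(n-1)(n-d)$;
\item[\textup{(ii)}] $q_{s-1}V=0$ and $\tau=(n-1)(n-d+1)$;
\item[\textup{(iii)}] $q_{s-1}V=0$, the relative degree is one, and $\tau=3n-d-2$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Consider $j=s+i(n-1)$ for $i=0,\dots,n-d$. The $n-d+1$ sets $\{j+1,\dots,j+n-1\}$ are disjoint, so one of them contains no growth time. Apply Lemma~\ref{le:window}.

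(ii) Apply (i) from time $s-1$. The first step fixes $V$ pointwise and can be omitted.

(iii) The $n-d+1$ covectors $q_{s-1},\dots,q_{s+n-d-1}$ are independent, so they do not all vanish on $V$. The first active time $a$ is therefore at most $s+n-d-1$. If $k$ is active, then $p_k\in X_{k+1}$, and $q_{k+1}p_k=c_{k+1}b_k\ne0$ makes $k+1$ active. Hence $X_{a+n}=\R^n$. Apply Lemma~\ref{le:window} with $j=a+n-1$.
\end{proof}

The first example is modelled on the extremal primitive matrix of \citet{Wie}.

\begin{exmp}\label{ex:slow}
For $n\ge2$, consider the time-invariant system
\[
z_{k+n}=z_{k+1}+u_k,\qquad y_k=z_k,\qquad x_k=(z_k,\dots,z_{k+n-1})^T .
\]
It is controllable and observable, and its state matrix is singular. So it satisfies (W), by Claim~\ref{cl:scalar}. Start from $x_0=(0,\dots,0,1)^T$ and use any gains. Induction in $z_{k+n}=z_{k+1}+F_kz_k$ shows that $z_i=0$ unless $i=\alpha(n-1)+\beta n$ for some integers $\alpha\ge1$ and $\beta\ge0$.

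For $2\le j\le n$, the number $j(n-1)-n$ is not of this form. Indeed, $(j-\alpha)(n-1)=(\beta+1)n$ would make $j-\alpha$ a positive multiple of $n$. Consequently $z_{j(n-1)}=z_{(j-1)(n-1)}$ for these $j$, and $z_{n(n-1)}=1$. The state is still nonzero after $n^2-n$ steps.
\end{exmp}

\begin{exmp}\label{ex:random}
Let $A_k=I$, and let all entries of $b_k=p_k$ and $c_k=q_k$ be independent standard Gaussian variables. Almost surely (W) holds and the relative degree is one.

Fix an interval of length $T<n(n+1)/2$. Consider the semialgebraic set of sequences $(p_k,q_k,F_k)$ on it whose closed-loop product is zero. The rank of the partial product falls by at most one at each step, so it falls at exactly $n$ times. Fix these times. At the $i$th fall, $p_k$ lies in the current image, which has dimension $n-i+1$, and $F_k=-1/(q_kp_k)$. Given the earlier triples, the $k$th triple thus lies in a set of dimension at most $2n+1-i$.

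The whole set therefore has dimension at most $(2n+1)T-n(n+1)/2<2nT$. Its projection to the data $(p_k,q_k)$ has measure zero. There are countably many intervals, so almost surely none shorter than $n(n+1)/2$ is deadbeat.
\end{exmp}

\begin{proof}[Proof of Theorem~\ref{th:time}]
Part (a) follows from Proposition~\ref{pr:fast}(i) with $d=1$ and from Example~\ref{ex:slow}. Sharpness for $n=1$ is trivial.

For (b) and (c), note that $M_k(F)$ is singular exactly when $F=-1/(q_kp_k)$, and that its image is then $\ker q_k$. Use this gain in the first step. Then repeatedly nullify a nonzero vector of the current image, ending each stage at the first step that makes this vector zero. That step is singular. So every stage starts at a time $s$ with an image $V$ satisfying $q_{s-1}V=0$, and $\dim V$ decreases from stage to stage. Cases (ii) and (iii) of Proposition~\ref{pr:fast} bound the total lengths by
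\begin{align*}
1+\sum_{d=1}^{n-1}(n-1)(n-d+1)&=1+\frac{(n-1)^2(n+2)}2,\\
1+\sum_{d=1}^{n-1}(3n-d-2)&=1+\frac{(n-1)(5n-4)}2,
\end{align*}
respectively. If $T$ is the first of these numbers, then $2T-1=n^3-3n+3$. Example~\ref{ex:random} gives the lower bound in (c).
\end{proof}

\begin{remark}\label{re:local}
The argument is local in time. To show that an interval of the length stated in (c) is deadbeat, it uses only the following facts for $k$ in that interval: $p_k,\dots,p_{k+n-1}$ are independent, $q_k,\dots,q_{k+n-1}$ are independent, $q_kp_k\ne0$ and $q_{k+1}p_k\ne0$.
\end{remark}

\section{Time-invariant systems}\label{s:lti}

By Example~\ref{ex:slow}, a single vector may cost about $n^2$ steps. To prove Theorem~\ref{th:lti} we must avoid paying this for each dimension. We construct rounds of $2n-1$ steps, each of which nullifies one vector and leaves the others in general position. Here ``almost every'' refers to Lebesgue measure.

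Let $(A,b,c)$ satisfy (W). We return to the original coordinates and, by \eqref{eq:det}, choose a constant preliminary feedback that makes $A$ \emph{singular}. Let $r\ge1$ be the algebraic multiplicity of the eigenvalue zero, and put $g=n-r$. Then $\R^n=Y\oplus Z$, where $Y=\im A^r$ and $Z=\ker A^r$. The restriction $A_Y$ of $A$ to $Y$ is invertible. Write $b=b_Y+b_Z$, and identify $Y$ with $\R^g$.

At zero, the transfer function has the Laurent expansion
\begin{equation}\label{eq:laurent}
G(\zeta)=c(\zeta I-A)^{-1}b=\sum_{e}\gamma_e\zeta^e,\qquad
\gamma_e=\begin{cases}cA^{-e-1}b_Z,&e<0,\\-cA_Y^{-e-1}b_Y,&e\ge0.\end{cases}
\end{equation}
Here $\gamma_e=0$ for $e<-r$. Since the realisation is minimal, $\gamma_{-r}\ne0$, and $(A_Y,b_Y,c|_Y)$ is controllable and observable. Denote the transfer function of the latter by $G_Y$.

Until the final proof, assume that $g\ge1$ and that $G$ is not a rational function of $\zeta^\kappa$ for any integer $\kappa>1$. A divisibility condition of this kind appears in the controllability theorem of \citet{EM} for bilinear systems. Put
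\[
m=r+2g-1\ge2,\qquad \Gamma=(\gamma_{j-i})_{i,j=0}^{m-1}.
\]

\begin{clm}\label{cl:irr}
The graph on $\{0,\dots,m-1\}$ with an arc $i\to j$ whenever $\Gamma_{ij}\ne0$ is strongly connected.
\end{clm}

\begin{proof}
The nonzero function $G_Y(\zeta)-G_Y(0)$ has a numerator of degree at most $g$. So $\gamma_a\ne0$ for some $1\le a\le g$. Let $\kappa_0=\gcd(r,a)$. On any $r+a\le m$ consecutive vertices, the jumps $+a$ and $-r$ realise rotation by $a$ modulo $r+a$. The cycles of this rotation are the residue classes modulo $\kappa_0$. Any two vertices at distance $\kappa_0$ lie in a common such run. Thus each residue class lies in one strongly connected component.

Let $\kappa$ be the greatest common divisor of the integers $e$ with $-r\le e\le2g-1$ and $\gamma_e\ne0$. Let $\omega$ be a primitive $\kappa$th root of unity. Then
\[
G(\zeta)-G(\omega\zeta)=G_Y(\zeta)-G_Y(\omega\zeta)
\]
vanishes at zero to order at least $2g$. The right side has a numerator of degree at most $2g-1$, so it vanishes identically. Hence $G$ is a rational function of $\zeta^\kappa$, and $\kappa=1$.

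Each of these integers $e$ satisfies $m-|e|\ge\kappa_0$. So an arc with jump $e$ starts in every residue class modulo $\kappa_0$. As the jumps generate the finite group $\Z/\kappa_0\Z$, every class is reachable from every other.
\end{proof}

We use the matrix-tree theorem of \citet{T} in the following form. Let a square matrix $\Lambda$ have zero row sums. Its principal minor obtained by deleting row and column $i$ equals
\[
\eta_i=\sum_{\mathcal T}\ \prod_{(k\to j)\in\mathcal T}(-\Lambda_{kj}),
\]
where $\mathcal T$ runs over the spanning trees directed towards $i$. Moreover, the row vector $\eta=(\eta_i)$ satisfies $\eta\Lambda=0$.

For $w\in\R^m$ without zero entries, put $D(w)=\diag\bigl((\Gamma w)_i/w_i\bigr)$, so that $(D(w)-\Gamma)w=0$.

\begin{lem}\label{le:tree}
There are an open set $\Omega\subseteq\R^m$ of full measure and a polynomial map $w\mapsto\eta(w)$ into row vectors with the following properties. For $w\in\Omega$, the matrix $D(w)$ is invertible, $D(w)-\Gamma$ has rank $m-1$, and $\eta(w)$ spans its left kernel. The preimage under $\eta$ of a null set is null.
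\end{lem}

\begin{proof}
The matrix $\Lambda=(D(w)-\Gamma)\diag(w)$ has zero row sums and off-diagonal entries $-\Gamma_{kj}w_j$. Let $\eta(w)$ be given by the matrix-tree theorem. Its entries are homogeneous polynomials of degree $m-1$.

We show that no $\eta_i$ is the zero polynomial. Using Claim~\ref{cl:irr}, list the vertices in order of their distance to $i$. Set $w_j=\varepsilon^\nu$ when $j$ is the $\nu$th vertex in the list. Let each $k\ne i$ point to its earliest out-neighbour. That neighbour is closer to $i$, so we obtain a tree directed towards $i$. This tree minimises the exponent of $\varepsilon$ at each vertex separately, and every other tree with nonzero weight has a larger total exponent. Its term therefore does not cancel.

Let $\Omega$ be the set where all $w_i$, $(\Gamma w)_i$ and $\eta_i(w)$ are nonzero. It has full measure, since $\Gamma$ has no zero row. The assertions about $w\in\Omega$ follow.

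On $\Omega$, the vector $\eta=\eta(w)$ determines $D(w)$, whose $j$th diagonal entry is $(\eta\Gamma)_j/\eta_j$. Hence it determines $\ker(D(w)-\Gamma)=\R w$. By homogeneity, $\eta$ is at most two-to-one on $\Omega$. The constant rank theorem shows that its Jacobian determinant is not the zero polynomial. So $\eta$ is a local diffeomorphism outside a null set, which gives the last assertion.
\end{proof}

A \emph{round} consists of $m$ steps with arbitrary gains, followed by $r$ steps with zero gain. It has length $2n-1$ and maps $Y$ into $Y$. Let $P$ be the $g\times m$ matrix with columns $A_Y^{-j-1}b_Y$, and let $Q$ be the $m\times g$ matrix with rows $cA_Y^i$, where $0\le i,j<m$. Both have rank $g$.

\begin{clm}\label{cl:round}
For each $w\in\Omega$, some round acts on $Y$ as $A_Y^{2n-1}W(w)$, where
\[
W(w)Pw=0,\qquad \im W(w)=\ker\bigl(\eta(w)Q\bigr).
\]
\end{clm}

\begin{proof}
Let $\Theta$ be the strictly lower triangular $m\times m$ matrix with entries $cA^{i-j-1}b$ for $i>j$. By \eqref{eq:laurent}, $QP=\Theta-\Gamma$. From a state $x\in Y$, inputs $u\in\R^m$ produce the outputs $Qx+\Theta u$. After $r$ further zero inputs, the state is $A_Y^{2n-1}(x+Pu)$.

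Take the diagonal entries of $D^{-1}$ as gains, where $D=D(w)$. Then $Du=Qx+\Theta u$, so
\[
W=I+P(D-\Theta)^{-1}Q .
\]
Substituting $QP=\Theta-\Gamma$ gives
\[
WP=P(D-\Theta)^{-1}(D-\Gamma),\qquad QW=(D-\Gamma)(D-\Theta)^{-1}Q .
\]
The first identity gives $WPw=0$. The second gives $\eta QW=0$ and, since $Q$ is injective, $\dim\ker W\le1$. Finally $\eta Q\ne0$, because $\eta QP=\eta(\Theta-D)\ne0$. So the image of $W$ is exactly the hyperplane $\ker(\eta Q)$.
\end{proof}

After a round, the remaining vectors lie in a hyperplane. This hyperplane is itself in general position, which allows the induction to continue.

\begin{prop}\label{pr:tuples}
For $0\le d\le g$, almost every tuple $(x_1,\dots,x_d)\in Y^d$ is annihilated by some product of $d$ rounds.
\end{prop}

\begin{proof}
The case $d=0$ is empty. Assume the statement for $d-1$. The set of tuples that can be annihilated is semialgebraic, and a semialgebraic null set lies in a proper algebraic set. So there is a nonzero polynomial $h$ on $Y^{d-1}$ such that $(A_Y^{2n-1}x_i)_{i=2}^d$ can be annihilated in $d-1$ rounds whenever $h(x_2,\dots,x_d)\ne0$.

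For a covector $\phi$ with $\phi_g\ne0$, let $\pi_\phi=I-e_g\phi/\phi_g$, a projection onto $\ker\phi$. Since $d-1<g$, almost every tuple in $Y^{d-1}$ lies in the kernel of some such covector. Hence $h(\pi_\phi x_2,\dots,\pi_\phi x_d)$ is a nonzero rational function of $(\phi,x_2,\dots,x_d)$. It follows that, for almost every $\phi$, the polynomial $h$ does not vanish identically on $(\ker\phi)^{d-1}$.

By Lemma~\ref{le:tree}, and because $Q$ has rank $g$, this applies to $\phi=\eta(w)Q$ for almost every $w$. Claim~\ref{cl:round} now gives
\[
h\bigl(W(w)x_2,\dots,W(w)x_d\bigr)\ne0
\]
for almost every $(w,x_2,\dots,x_d)$. For these values, $d$ rounds annihilate $(Pw,x_2,\dots,x_d)$. Since $P$ is onto, such tuples have full measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lti}]
The lower bound is Example~\ref{ex:slow}, and it is trivial for $n=1$. For the upper bound we use induction on $n$. If $g=0$, then $A^n=0$ and $n\le2n^2-3n+2$. This covers $n=1$.

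Under the standing assumptions of this section, Proposition~\ref{pr:tuples} provides $g$ rounds that annihilate a basis of $Y$. Precede them by $r$ steps with zero gain, which map $\R^n$ onto $Y$. The product is zero, and its length is
\[
r+g(2n-1)\le1+(n-1)(2n-1)=2n^2-3n+2 .
\]

It remains to treat $G(\zeta)=\hat G(\zeta^\kappa)$ with $\kappa>1$. A minimal realisation $(\hat A,\hat b,\hat c)$ of $\hat G$ has dimension $\hat n=n/\kappa$. The matrix $\hat A$ is singular, so this realisation satisfies (W) by Claim~\ref{cl:scalar}. The system
\[
(\xi_1,\dots,\xi_\kappa)\mapsto(\xi_2,\dots,\xi_\kappa,\hat A\xi_1+\hat bu),\qquad y=\hat c\xi_1,
\]
has dimension $n$ and transfer function $G$. It is therefore similar to $(A,b,c)$. Holding a gain $F$ for $\kappa$ steps applies $\hat A+F\hat b\hat c$ to each $\xi_i$. By induction we obtain a zero product of length $\kappa(2\hat n^2-3\hat n+2)\le2n^2-3n+2$.
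\end{proof}

\section{Nullification under sampling}\label{s:sample}

We prove Theorem~\ref{th:sample} by showing that the conditions of Remark~\ref{re:local} fail at only finitely many sampling indices.

Let $\dot\Psi=A(t)\Psi$ with $\Psi(0)=I$. Put $\psi(t)=\Psi(t)^{-1}b(t)$ and $\chi(t)=c(t)\Psi(t)$. Controllability implies that the $n$ components of $\psi$ are linearly independent functions. Observability implies the same for $\chi$. For the sampled system, \eqref{eq:PQ} becomes
\[
p_k=\int_{k\delta}^{(k+1)\delta}\psi(s)\,ds,\qquad q_k=\chi(k\delta).
\]

\begin{clm}\label{cl:analytic}
There are a finite set $E\subset\Z$ and a countable set $\Delta$ such that the conditions of Remark~\ref{re:local} hold for all $k\notin E$ and all positive $\delta\notin\Delta$.
\end{clm}

\begin{proof}
Write $p(t,\delta)=\int_t^{t+\delta}\psi(s)\,ds$. The conditions at $k$ say that $h(k\delta,\delta)\ne0$, where $h(t,\delta)$ is the product of the four analytic functions
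\[
\det\bigl(p(t+i\delta,\delta)\bigr)_{i=0}^{n-1},\quad
\det\bigl(\chi(t+i\delta)\bigr)_{i=0}^{n-1},\quad
\chi(t)p(t,\delta),\quad
\chi(t+\delta)p(t,\delta).
\]
Divide the two determinants by $\delta^{n(n+1)/2}$ and $\delta^{n(n-1)/2}$, respectively. Taking successive differences shows that, as $\delta\to0$, the quotients tend to the Wronskians of $\psi$ and $\chi$. The Wronskian of independent analytic functions is not identically zero. If either of the last two functions vanished identically, differentiation would give $\chi(t)\psi(s)=0$ for all $s$ and $t$. This is impossible, as the values of $\psi$ span $\R^n$ and $\chi\not\equiv0$. Thus $h\not\equiv0$.

Let $h_*$ be the lowest nonzero homogeneous part of the Taylor series of $h$ at the origin, and let $\mu$ be its degree. For fixed $k$,
\[
h(k\delta,\delta)=h_*(k,1)\delta^\mu+O(\delta^{\mu+1}).
\]
Let $E$ be the set of integer roots of the nonzero polynomial $h_*(\cdot,1)$. For $k\notin E$, the analytic function $\delta\mapsto h(k\delta,\delta)$ is not identically zero, so it has at most countably many zeros. Let $\Delta$ be the union of these zero sets.
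\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sample}]
Fix a positive $\delta\notin\Delta$, and put $T=1+(n-1)(5n-4)/2$. Any interval of length $(|E|+1)T$ contains an interval of length $T$ that avoids $E$. The smaller interval is deadbeat by Claim~\ref{cl:analytic} and Remark~\ref{re:local}, so the larger one is too. We may therefore take $N=2(|E|+1)T-1$, which does not depend on $\delta$.
\end{proof}

\end{document}
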